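\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=28mm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\Sp}{\mathcal{S}^+}
\newcommand{\Sn}{\mathcal{S}^N}
\newcommand{\ii}{\mathrm{i}}

\title{Covariance structure and the extent of agreement\\ between two general ridge estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many linear functions of the regression coefficients a weighted and an unweighted general ridge estimator can estimate identically.
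The design matrix and the dispersion matrix may have any rank.
We first describe the space of functions on which the two estimators agree.
The theorem of Tsukuda and Kurata is the case in which the model has full rank and this space is the whole space.
We then find every value that its dimension can take when either penalty matrix, or the dispersion matrix, is free to vary.
The largest value is governed by the inertia of a Hermitian matrix pencil.
Two applications follow: the number of functions that an unweighted ridge estimator estimates admissibly, and a classification of dispersion matrices by their least favourable penalty.

\medskip
\noindent MSC-2020. primary: 62J05. secondary: 62J07, 15A22, 15A63.\\
key words and phrases: General linear model; General ridge estimator; Inertia; Linear admissibility; Rao's covariance structure
\end{abstract}

\section{Introduction}\label{sec1}

Two general ridge estimators are seldom identical, and this paper determines how far they can be made to agree.
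The setting is the general linear model
\begin{equation}\label{GLM}
y=X\beta+\varepsilon,\quad {\sf E}[\varepsilon]=0,\quad {\sf E}[\varepsilon\varepsilon^\top]=\sigma^2\Omega,
\end{equation}
with an $n\times k$ matrix $X$, $\sigma^2>0$ and $\Omega\in\Sn(n)$.
We write $\Sp(m)$ and $\Sn(m)$ for the real symmetric positive definite and semidefinite matrices of order $m$, and $\Ra(\cdot)$ and $\Nu(\cdot)$ for range and null space.
The columns of $Z$ form a basis of $\Nu(X^\top)$.
The model is called \emph{regular} if $\rk(X)=k<n$ and $\Omega\in\Sp(n)$.
In a regular model, the general ridge estimators are
\begin{equation}\label{GRE}
\hat\beta(\Psi,K)=(X^\top\Psi^{-1}X+K)^{-1}X^\top\Psi^{-1}y,\quad \Psi\in\Sp(n),\ K\in\Sn(k).
\end{equation}
Those with $\Psi=\Omega$ are exactly the linearly sufficient and linearly admissible estimators (\citealp{Rao76,Mar}).
Those with $\Psi=I$ have the advantage that no weighting of the data is needed.

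The comparison of the two families starts from the case $K=0$.
\cite{Rao67} showed that $\hat\beta(\Omega,0)$ and $\hat\beta(I,0)$ are identical exactly when
\begin{equation}\label{RCS}
\Omega=X\Gamma X^\top+Z\Delta Z^\top
\end{equation}
for some positive definite $\Gamma$ and $\Delta$; see also \cite{Zys} and \cite{Kru}.
\citet[Theorem 1]{TK} proved that, in a regular model, $\hat\beta(\Omega,K_1)$ and $\hat\beta(I,K_2)$ are identical exactly when \eqref{RCS} holds with
\begin{equation}\label{TKC}
X^\top X\Gamma K_1=K_2,
\end{equation}
and they identified the pairs $(K_1,K_2)$ for which such an $\Omega$ exists.
\cite{MT} expressed the criterion through column spaces and through biases.
\cite{Mu25} treated Bayes linear estimators, and also described the observations at which two of them coincide, as \cite{Kra} had done for least squares.
\cite{Mu26} gave a commutativity criterion, applied the theory to spatial models, and listed the case of a rank-deficient $X$ or a singular $\Omega$ as open.

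These criteria are restrictive, and they do not tell us how much of the equality can be saved when they fail.
For unbiased estimators, rank formulas are available (\citealp{Kur,TW}); in particular, the difference of the two estimators has rank $\rk(X^\top\Omega Z)$.
For ridge estimators, \cite{TK} proposed a similar measure and studied it by an expansion for small $K_1$ and $K_2$.
We consider the \emph{agreement space}
\begin{equation}\label{AS}
\mathcal{A}=\{c\in\R^k:\ c^\top\hat\beta(\Omega,K_1)=c^\top\hat\beta(I,K_2)\ \text{for all}\ y\in\mathcal{Y}\},
\end{equation}
where $\mathcal{Y}=\Ra(X)+\Ra(\Omega)$ contains $y$ with probability one, and put
\[
\alpha(\Omega,K_1,K_2)=\dim\mathcal{A},\qquad \rho(\Omega,K_1,K_2)=k-\alpha(\Omega,K_1,K_2).
\]
Thus $\rho$ is the rank of the difference of the two estimators on $\mathcal{Y}$.
It is also the codimension in $\mathcal{Y}$ of the set of observations at which they coincide.
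The theorem of Tsukuda and Kurata characterizes $\alpha=k$ in a regular model.

In Section \ref{sec2} we describe $\mathcal{A}$ with no rank assumption on $X$ or $\Omega$.
The argument is elementary, and it settles the singular case mentioned above.
Section \ref{sec3} contains the main result, Theorem \ref{main}, which gives all values of $\alpha$ that can be reached by varying any one of $K_2$, $K_1$ and $\Omega$.
For example, in a regular model with $K_1\in\Sp(k)$, there is an explicit square matrix $M$, with symmetric part $S$ and skew-symmetric part $A$, such that
\[
\max_{K_2\in\Sn(k)}\alpha(\Omega,K_1,K_2)=\#\Bigl\{q:\ \inf_{t\in\R}\lambda_q(S+\ii tA)>0\Bigr\},
\]
where $\lambda_q$ is the $q$th largest eigenvalue.
The difficulty is that the free matrix must be real, symmetric and semidefinite, so that the extremal rank formulas for an unrestricted matrix (\citealp{TC}) do not apply.
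The closest result known to us is the theorem of \cite{LS} on totally isotropic subspaces of a complex matrix; see Remark \ref{credit}.

In Section \ref{sec4} we find the least favourable penalty.
For every design and every $\Omega\in\Sp(n)$,
\[
\max_{K_1}\min_{K_2}\rho(\Omega,K_1,K_2)=\min_{\lambda>0}\rk\bigl((\Omega-\lambda I)X\bigr).
\]
This can be much larger than $\rk(X^\top\Omega Z)$.
For a polynomial trend with autoregressive errors, least squares is optimal for at least $k-2$ independent linear functions, while some unweighted general ridge estimator is inadmissible for every nonzero linear function.

\section{Partial equality between two general ridge estimators}\label{sec2}

This section describes the agreement space in an arbitrary model \eqref{GLM}.
The penalty matrices are taken from
\[
\mathcal{K}=\{K\in\Sn(k):\ X^\top X+K\in\Sp(k)\},
\]
which is all of $\Sn(k)$ when $\rk(X)=k$.
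For $\Psi\in\Sn(n)$ and $K\in\mathcal{K}$, we define $\hat\beta(\Psi,K)$ as the component $b$ of a solution of
\begin{equation}\label{def}
\begin{pmatrix}\Psi&X\\X^\top&-K\end{pmatrix}\begin{pmatrix}r\\b\end{pmatrix}=\begin{pmatrix}y\\0\end{pmatrix}.
\end{equation}
A solution for $y=0$ satisfies $r^\top\Psi r+b^\top Kb=0$.
Hence $\Psi r=0$ and $Kb=0$, then $Xb=0$ and $X^\top r=0$, and finally $b=0$.
As the coefficient matrix is symmetric, \eqref{def} is therefore solvable exactly for $y\in\Ra(X)+\Ra(\Psi)$, and $b$ is unique.
The definition gives \eqref{GRE} for nonsingular $\Psi$, and the Bayes linear estimator $K^{-1}X^\top(\Psi+XK^{-1}X^\top)^+y$ for nonsingular $K$.
For $K=0$ it is the partitioned matrix method of \cite{Rao71}.

\begin{thm}\label{space}
Let $\Omega\in\Sn(n)$ and $K_1,K_2\in\mathcal{K}$.
The map $(u,v)\mapsto(X^\top X+K_2)u$ is an isomorphism from the space of solutions $(u,v)\in\R^k\times\R^k$ of
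\begin{equation}\label{sys}
\Omega Xu=Xv,\qquad K_2u=K_1v
\end{equation}
onto $\mathcal{A}$.
\end{thm}

\begin{proof}
Every $c\in\R^k$ equals $(X^\top X+K_2)u$ for a unique $u$, and then $c^\top\hat\beta(I,K_2)=u^\top X^\top y$.
As $(r,b)$ runs over the solutions of $K_1b-X^\top r=0$, the vector $y=\Omega r+Xb$ runs over $\mathcal{Y}$, and $\hat\beta(\Omega,K_1)=b$.
For such $(r,b)$,
\[
c^\top\hat\beta(\Omega,K_1)-c^\top\hat\beta(I,K_2)=(K_2u)^\top b-(\Omega Xu)^\top r .
\]
This linear form vanishes on all these solutions if and only if it equals $v^\top(K_1b-X^\top r)$, identically in $(r,b)$, for some $v$.
Comparing coefficients gives \eqref{sys}, so the image of the map is $\mathcal{A}$.
If $u=0$ in \eqref{sys}, then $Xv=0$ and $K_1v=0$, whence $v=0$.
The map is thus injective.
\end{proof}

The case $\mathcal{A}=\R^k$ gives the covariance structure for singular models.

\begin{cor}\label{full}
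For $K_1,K_2\in\mathcal{K}$, we have $\hat\beta(\Omega,K_1)=\hat\beta(I,K_2)$ on $\mathcal{Y}$ if and only if \eqref{RCS} holds with positive semidefinite $\Gamma$ and $\Delta$ such that
\begin{equation}\label{sing}
\Ra(K_2-K_1\Gamma X^\top X)\subset K_1\Nu(X).
\end{equation}
\end{cor}

\begin{proof}
By Theorem \ref{space}, the equality holds if and only if $\Omega X=XB$ and $K_2=K_1B$ for some $B$.
The first equation is solvable exactly when $\Ra(X)$, and hence $\Ra(Z)$, is invariant under $\Omega$.
This is \eqref{RCS} with semidefinite $\Gamma$ and $\Delta$.
Its solutions are then $B=\Gamma X^\top X+B_0$ with $XB_0=0$, and one of them satisfies $K_2=K_1B$ exactly when \eqref{sing} holds.
\end{proof}

\begin{rem}
When $\rk(X)=k$, condition \eqref{sing} is \eqref{TKC}, and for nonsingular $\Omega$ the pair of equations for $B$ is the criterion of \citet[Theorem 3.1]{MT}.
When $K_1=K_2=0$, Theorem \ref{space} is the condition of \cite{Zys} for a single linear function.
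\end{rem}

In a regular model we use the unique representation
\[
\Omega=X\Gamma X^\top+Z\Delta Z^\top+X\Xi Z^\top+Z\Xi^\top X^\top ,
\]
in which $\Gamma=(X^\top X)^{-1}X^\top\Omega X(X^\top X)^{-1}$.
Premultiplication by $Z^\top$ and by $X^\top$ shows that
\begin{equation}\label{first}
\Omega Xu=Xv\quad\Longleftrightarrow\quad Z^\top\Omega Xu=0\ \text{ and }\ v=\Gamma X^\top Xu .
\end{equation}

\begin{cor}\label{regular}
Let the model be regular, let $C$ be a matrix with $k$ rows, and put $W=(X^\top X+K_2)^{-1}C$.
Then $C^\top\hat\beta(\Omega,K_1)=C^\top\hat\beta(I,K_2)$ for all $y$ if and only if
\[
W^\top X^\top X\Xi=0\quad\text{and}\quad W^\top(X^\top X\Gamma K_1-K_2)=0 .
\]
In particular,
\begin{equation}\label{rank}
\rho(\Omega,K_1,K_2)=\rk\bigl(X^\top\Omega Z,\ X^\top X\Gamma K_1-K_2\bigr).
\end{equation}
\end{cor}

\begin{proof}
Insert \eqref{first} into \eqref{sys}, and use $X^\top\Omega Z=X^\top X\Xi Z^\top Z$.
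\end{proof}

\begin{rem}
Write the difference of the two estimators in a regular model as $Dy$.
One of the measures proposed in Section 4 of \cite{TK} is the rank of
\[
{\sf E}[Dyy^\top D^\top]=D(\sigma^2\Omega+X\beta\beta^\top X^\top)D^\top .
\]
This rank is $\rk(D)=\rho$, so \eqref{rank} evaluates it for penalties of any size.
\end{rem}

\section{Attainable dimensions of agreement}\label{sec3}

We now fix two of the matrices $\Omega,K_1,K_2$ and let the third vary.
Let $n_+$ and $n_-$ denote the positive and negative indices of inertia.
For a real $m\times m$ matrix $M$, put
\[
S=\tfrac12(M+M^\top),\qquad A=\tfrac12(M-M^\top),\qquad H_M(t)=S+\ii tA\quad(t\in\R).
\]
The matrix $H_M(t)$ is Hermitian. Define
\begin{equation}\label{pi}
\pi(M)=\min\Bigl\{\ \min_{t\in\R}n_+(H_M(t)),\ \ \tfrac12\rk(A)+n_+(S|\Nu(A))\ \Bigr\},
\end{equation}
where $S|\Nu(A)$ is the quadratic form of $S$ restricted to $\Nu(A)$, and set $\pi(M)=0$ if $m=0$.
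The number $\pi(M)$ is unchanged by transposition and by real congruence.
Only finitely many values of $t$ have to be examined.
Indeed, the rank of $H_M(t)$ falls below its maximum at no more than $m$ points, and the inertia is constant on each of the remaining intervals.

\begin{prop}\label{key}
For $1\le q\le m$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] There is a real $m\times q$ matrix $T$ with $T^\top MT\in\Sp(q)$.
\item[\rm(b)] There is a $q$-dimensional subspace $\mathcal{U}\subset\R^m$ on which the bilinear form of $M$ is symmetric and positive semidefinite, and such that $Mx=0\ne M^\top x$ for every nonzero $x\in\mathcal{U}$ with $x^\top Mx=0$.
\item[\rm(c)] $q\le\pi(M)$.
\item[\rm(d)] $\inf_{t\in\R}\lambda_q(H_M(t))>0$.
\end{enumerate}
\end{prop}

\begin{proof}
For (a)$\Rightarrow$(b), take $\mathcal{U}=\Ra(T)$.

\smallskip
(b)$\Rightarrow$(c).
The set $\mathcal{U}_0=\{x\in\mathcal{U}:x^\top Mx=0\}$ is a subspace.
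On its complexification, $M$ is zero and $M^\top$ is injective.
On the complexification of $\mathcal{U}$ we have $x^*H_M(t)x=x^*Sx\ge0$, with equality only on the complexification of $\mathcal{U}_0$.
Suppose that $n_+(H_M(t))<q$.
Then the complexification of $\mathcal{U}$ contains some $x\ne0$ in the span of the eigenvectors of $H_M(t)$ with nonpositive eigenvalues.
It follows that $x^*H_M(t)x=0$ and $H_M(t)x=0$.
But the first equality gives $H_M(t)x=\frac12(1-\ii t)M^\top x\ne0$, a contradiction.

The skew form $A$ is nondegenerate on $\R^m/\Nu(A)$ and vanishes on the image of $\mathcal{U}$.
That image therefore has dimension at most $\frac12\rk(A)$, and $\dim(\mathcal{U}\cap\Nu(A))\ge q-\frac12\rk(A)$.
On this intersection $S$ is positive definite, because $Ax=-\frac12M^\top x\ne0$ for nonzero $x\in\mathcal{U}_0$.
So both terms in \eqref{pi} are at least $q$.

\smallskip
(c)$\Rightarrow$(d).
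Let $\mathcal{W}_0$ be the complexification of a subspace of $\Nu(A)$ of largest dimension on which $S$ is positive definite.
Let $\mathcal{W}_1$ be spanned by the eigenvectors of $\ii A$ with positive eigenvalues, so that $\dim\mathcal{W}_1=\frac12\rk(A)$.
These spaces are orthogonal, and their sum has dimension at least $q$.
The compression of $H_M(t)$ to the sum has the form
\[
\begin{pmatrix}B_0&B\\B^*&B_1+tD\end{pmatrix}
\]
with $B_0$ and $D$ positive definite.
By taking a Schur complement, we see that it is positive definite at some $t_0>0$, and it is nondecreasing in $t$.
The Courant--Fischer theorem now bounds $\lambda_q(H_M(t))$ below by a positive constant for $t\ge t_0$.
The same bound holds for $t\le-t_0$ by complex conjugation.
On $[-t_0,t_0]$ the function is continuous, and it is positive by (c).

\smallskip
(d)$\Rightarrow$(a).
Call a real subspace \emph{good} if the form $A$ vanishes on it and the form $S$ is positive definite on it.
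We construct a good subspace of dimension at least $q$ in three steps.
Put $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

\emph{Step 1: reduction to a generic $S$.}
Let $\delta>0$ be the infimum in (d).
If $S-\delta I<S'<S$ in the order of positive definiteness, then $n_+(S'+\ii tA)\ge q$ for all $t$, and every subspace good for $(S',A)$ is good for $(S,A)$.
These $S'$ form a nonempty open set.
We may therefore assume that $S$ lies in any prescribed dense set, provided that from now on we use only
\begin{equation}\label{count}
n_+(S+\ii tA)\ge q\quad\text{for all}\ t\in\R.
\end{equation}
Both \eqref{count} and the desired conclusion are invariant under real congruence.

Choose a basis in which $A=0\oplus A_1$ with $A_1=J\oplus\dots\oplus J$, and partition $S$ accordingly into blocks $S_{00},S_{01},S_{10},S_{11}$.
We assume that $S_{00}$ is nonsingular and that $A_1^{-1}S_1$ has simple nonzero eigenvalues, where $S_1=S_{11}-S_{10}S_{00}^{-1}S_{01}$.
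These conditions define a dense set.
Indeed, the determinant and the discriminant of $A_1^{-1}S_1$ are polynomials in the symmetric matrix $S_1$, and neither vanishes at $S_1=I_2\oplus2I_2\oplus\cdots$.
The congruence by $\left(\begin{smallmatrix}I&-S_{00}^{-1}S_{01}\\0&I\end{smallmatrix}\right)$ preserves $A$ and turns $S$ into $S_{00}\oplus S_1$.
The first summand contains a good subspace of dimension $p_0=n_+(S_{00})$, and contributes $p_0$ to $n_+(S+\ii tA)$.

\emph{Step 2: decomposition of $(S_1,A_1)$.}
Let $x$ and $z$ be complex eigenvectors of $A_1^{-1}S_1$ with eigenvalues $\lambda$ and $\mu$. Then
\[
\mu\,x^\top A_1z=x^\top S_1z=-\lambda\,x^\top A_1z,
\]
so both forms vanish at $(x,z)$ unless $\lambda+\mu=0$.
Let $\mathcal{H}_-$ and $\mathcal{H}_+$ be the real invariant subspaces belonging to the open left and right half-planes.
The whole space is the direct sum of $\mathcal{H}_-\oplus\mathcal{H}_+$ and one real plane for each conjugate pair of imaginary eigenvalues.
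These summands are mutually orthogonal for both forms, so both forms are nondegenerate on each summand.

Both forms vanish on $\mathcal{H}_-$ and on $\mathcal{H}_+$.
Hence these two spaces have the same dimension $h$, and in suitable bases the forms on $\mathcal{H}_-\oplus\mathcal{H}_+$ are
\[
A_1:\ \begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad S_1:\ \begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.
\]
Here $E$ represents $A_1^{-1}S_1$ on $\mathcal{H}_+$, so its eigenvalues have positive real parts.
The symmetric matrix $Y=\int_0^\infty e^{-sE}e^{-sE^\top}ds$ satisfies $EY+YE^\top=I$.
On $\{(x,Yx):x\in\R^h\}$ the two forms are $Y-Y^\top=0$ and $EY+YE^\top=I$, so this subspace is good.
The summand contributes at most $h$ to $n_+(S+\ii tA)$, since this Hermitian form vanishes on a subspace of half its dimension.

Each of the planes is spanned by the real and imaginary parts $x_1,x_2$ of an eigenvector $x$ with $x^\top S_1x=0$.
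Thus $x_1^\top S_1x_1=x_2^\top S_1x_2$ and $x_1^\top S_1x_2=0$, and $S_1$ is definite on the plane.
After scaling and, if necessary, interchanging $x_1$ and $x_2$, the pairs $(S_1,A_1)$ on the planes become
\[
(I_2,a_jJ)\quad(0<a_1\le\dots\le a_f),\qquad(-I_2,b_jJ)\quad(b_1\ge\dots\ge b_g>0).
\]
We call these the positive and the negative planes.

\emph{Step 3: pairing the planes.}
At $t=1/\tau$ with $\tau>0$, the Hermitian matrices on the planes have eigenvalues $1\pm a_j/\tau$ and $-1\pm b_j/\tau$.
Put $\ell=q-p_0-h-f$. Then \eqref{count} yields
\begin{equation}\label{hall}
\#\{j:a_j<\tau\}+\#\{j:b_j>\tau\}\ge\ell\quad\text{for all}\ \tau>0 .
\end{equation}
Any line in a positive plane is good, and the sum of good subspaces in different summands is good.
This finishes the construction if $\ell\le0$.

Let $\ell>0$.
Large and small $\tau$ in \eqref{hall} give $f\ge\ell$ and $g\ge\ell$.
For $1\le j\le\ell$, the choice $\tau=a_j$ shows that at least $\ell+1-j$ of the $b$'s exceed $a_j$, so that $a_j<b_{\ell+1-j}$.
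Join the $j$th positive plane to the $(\ell+1-j)$th negative plane, and in their sum take
\[
\{(x,\theta\Sigma x):x\in\R^2\},\qquad \Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\theta^2=a_j/b_{\ell+1-j}<1 .
\]
Since $\Sigma J\Sigma=-J$, the skew form vanishes here, while the symmetric form is $(1-\theta^2)I_2$.
This gives $\ell$ good planes.
Adding one line from each unused positive plane and the subspaces found earlier, we obtain a good subspace of dimension $p_0+h+2\ell+(f-\ell)=q$.
\end{proof}

\begin{rem}\label{credit}
\citet[Theorem 3.1]{LS} computed, as a minimum of eigenvalue counts, the largest dimension of a complex subspace on which two Hermitian forms both vanish.
Proposition \ref{key} is a real, one-sided counterpart of their theorem, and the plan of decomposing by congruence and pairing ordered blocks comes from their proof.
The decomposition in Step 2 is the generic case of the normal form of \cite{Wil}.
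\end{rem}

We next apply Proposition \ref{key} to a matrix equation.
For real $p\times m$ matrices $F$ and $G$, let
\[
\mathcal{N}_0=\Nu(G)\cap\Nu(F),\qquad\mathcal{N}_1=\Nu(G)\cap\Nu(G^\top F),
\]
and put
\begin{equation}\label{nu}
\nu_-=\max\{m-p,\ \dim\mathcal{N}_0\},\qquad\nu_j=\pi(F^\top G)+\dim\mathcal{N}_j\quad(j=0,1).
\end{equation}
\cite{KM} determined when $PF=G$ has a semidefinite solution $P$.
The following proposition determines on how large a subspace the equation can be solved, and its proof uses a solution of their form.

\begin{prop}\label{mateq}
As $P$ runs over $\Sp(p)$, the values of $\dim\Nu(PF-G)$ are exactly the integers from $\nu_-$ to $\nu_0$.
As $P$ runs over $\Sn(p)$, they are exactly the integers from $\nu_-$ to $\nu_1$, and each of these is attained by some $P$ with $\Nu(P)\subset F\mathcal{N}_1$.
\end{prop}

\begin{proof}
Put $M=F^\top G$, and let $j=0$ in the definite case and $j=1$ in the semidefinite case.
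The lower bound $\nu_-$ holds because $PF-G$ has $p$ rows and annihilates $\mathcal{N}_0$.

For the upper bound, let $\mathcal{U}$ be a complement of $\Nu(PF-G)\cap\mathcal{N}_j$ in $\Nu(PF-G)$.
On $\mathcal{U}$ the form $M$ agrees with $F^\top PF$, so it is symmetric and positive semidefinite.
Let $x\in\mathcal{U}$ satisfy $x^\top Mx=0$.
Then $Gx=PFx=0$, and so $Mx=0$.
If $j=0$, we also have $Fx=0$, so that $x\in\mathcal{N}_0$ and $x=0$.
If $j=1$, then $M^\top x=0$ would give $x\in\mathcal{N}_1$ and $x=0$.
Statement (b) of Proposition \ref{key} thus applies, and $\dim\mathcal{U}\le\pi(M)$.

To attain the bound, choose $T$ with $\pi(M)$ columns such that $B=T^\top MT$ is symmetric and positive definite; terms containing $T$ are omitted if $\pi(M)=0$.
The sum $\mathcal{W}=\Ra(T)+\mathcal{N}_j$ has dimension $\nu_j$, because $GT$ is injective and $G\mathcal{N}_j=0$.
Let $Q$ be the orthogonal projector onto $(F\mathcal{W})^\perp$, and set
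\[
P=GTB^{-1}T^\top G^\top+Q\ \in\Sn(p).
\]
From $T^\top G^\top FT=B$ we get $PFT=GT$.
For $x\in\mathcal{N}_j$ we have $G^\top Fx=0$, and so $PFx=0=Gx$.
Hence $\mathcal{W}\subset\Nu(PF-G)$.
If $Pw=0$, then $Qw=0$, so $w=F(Tz+x)$ with $x\in\mathcal{N}_j$, and also $0=T^\top G^\top w=Bz$.
Therefore $\Nu(P)\subset F\mathcal{N}_j$.
In particular, $P$ is positive definite when $j=0$.

It remains to reach the intermediate values.
Put $R=PF-G$ and suppose that $\dim\Nu(R)>\nu_-$.
Then there are $x\in\Nu(R)$ with $Fx\ne0$, and $z\ne0$ with $z^\top R=0$.
Choose $w$ with $w^\top Fx\ne0$ and $w^\top z\ne0$.
Premultiplication by $z^\top$ shows that
\[
\Nu(R+ww^\top F)=\Nu(R)\cap\Nu(w^\top F),
\]
which is a hyperplane in $\Nu(R)$.
Replacing $P$ by $P+ww^\top$ thus lowers the dimension by exactly one and does not enlarge $\Nu(P)$.
This step can be repeated until $\nu_-$ is reached.
\end{proof}

To state the main result, let the columns of $\left(\begin{smallmatrix}U\\V\end{smallmatrix}\right)$ form a basis of the solutions $(u,v)$ of $\Omega Xu=Xv$, and let those of $\left(\begin{smallmatrix}\tilde U\\\tilde V\end{smallmatrix}\right)$ form a basis of the solutions of $K_2u=K_1v$.

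\begin{thm}\label{main}
Let $X$ be any $n\times k$ matrix.
Fix two of $\Omega\in\Sn(n)$, $K_1\in\mathcal{K}$ and $K_2\in\mathcal{K}$, and compute $\nu_-,\nu_0,\nu_1$ in \eqref{nu} from the following pair $(F,G)$:
\[
\begin{array}{c|c|c}
\text{free matrix}&\text{its domain}&(F,G)\\\hline
K_2&\mathcal{K}&(U,\ K_1V)\\
K_1&\mathcal{K}&(V,\ K_2U)\\
\Omega&\Sn(n)&(X\tilde U,\ X\tilde V)
\end{array}
\]
For an integer $q$, the free matrix can be chosen in its domain so that $\alpha(\Omega,K_1,K_2)=q$ if and only if $\nu_-\le q\le\nu_1$.
A positive definite choice exists if and only if $\nu_-\le q\le\nu_0$.
\end{thm}

\begin{proof}
Denote the free matrix by $P$.
In \eqref{sys}, solve the equation that does not contain $P$ and substitute the result into the other.
Theorem \ref{space} then gives $\alpha=\dim\Nu(PF-G)$ in all three cases.
By Proposition \ref{mateq}, we need only check in the first two cases that $\Nu(P)\subset F\mathcal{N}_1$ implies $P\in\mathcal{K}$.
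For this it suffices to show that
\begin{equation}\label{trans}
F\mathcal{N}_1\cap\Nu(X)=\{0\}.
\end{equation}
Let $K_2$ be free, and suppose that $x\in\mathcal{N}_1$ and that $u=Ux$ satisfies $Xu=0$.
The pair $(0,u)$ solves the first equation of \eqref{sys}, so $u=Vz$ for some $z$.
Hence
\[
u^\top K_1u=z^\top V^\top K_1Ux=z^\top G^\top Fx=0,
\]
and $u=0$ because $K_1\in\mathcal{K}$.
Let $K_1$ be free, and suppose that $x\in\mathcal{N}_1$ and that $v=Vx$ satisfies $Xv=0$.
The pair $(v,0)$ solves the first equation, so $v=Uz$ for some $z$.
Then $v^\top K_2v=z^\top G^\top Fx=0$, and $v=0$.
\end{proof}

In a regular model, let the columns of $N$ form a basis of $\Nu(Z^\top\Omega X)$, and define
\[
M(K)=N^\top K\Gamma X^\top XN,\qquad\bar K=(X^\top X)^{-1/2}K(X^\top X)^{-1/2}.
\]
The order of $M(K)$ is $k-\rk(X^\top\Omega Z)$.

\begin{cor}\label{explicit}
In a regular model, the following statements hold.
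\begin{enumerate}
\item[\rm(i)] Let $K\in\Sp(k)$. As $K'$ runs over $\Sn(k)$, each of $\alpha(\Omega,K,K')$ and $\alpha(\Omega,K',K)$ takes exactly the values $0,1,\dots,\pi(M(K))$.
\item[\rm(ii)] Let $K_1,K_2\in\Sp(k)$. As $\Omega$ runs over $\Sp(n)$, $\alpha(\Omega,K_1,K_2)$ takes exactly the values $0,1,\dots,\pi(\bar K_1\bar K_2)$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), \eqref{first} allows us to take $U=N$ and $V=\Gamma X^\top XN$, so that $F^\top G$ is $M(K)$ or its transpose.
For (ii), take $\tilde U=(X^\top X)^{-1/2}\bar K_2^{-1}$ and $\tilde V=(X^\top X)^{-1/2}\bar K_1^{-1}$.
Then $F^\top G=B^{-1}$ with $B=\bar K_1\bar K_2$, and this is congruent to $B^\top B^{-1}B=B^\top$.
In every case $G$ is injective, so $\mathcal{N}_0=\mathcal{N}_1=\{0\}$ and $\nu_-=0$.
\end{proof}

\begin{rem}
By Proposition \ref{key}, $\pi(\bar K_1\bar K_2)=k$ exactly when $\bar K_1\bar K_2\in\Sp(k)$, that is, when the two factors commute.
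This is the existence criterion of \cite{TK} for definite penalties.
\end{rem}

\begin{rem}
If $S$ is positive definite, then $n_+(H_M(t))\ge m-\frac12\rk(A)$ for all $t$, and \eqref{pi} reduces to $\pi(M)=m-\frac12\rk(A)$.
So if $K_1$ and the symmetric part of $M(K_1)$ are positive definite, then
\[
\min_{K_2}\rho(\Omega,K_1,K_2)=\rk(X^\top\Omega Z)+\tfrac12\rk\bigl(M(K_1)-M(K_1)^\top\bigr).
\]
In general no such simplification is available, because every real $m\times m$ matrix $M$ occurs as $M(K)$.
To see this, take $k=2m$, $n=3m$, a large $\gamma$, and
\[
X=\begin{pmatrix}I_{2m}\\0\end{pmatrix},\quad
\Omega=\begin{pmatrix}I&I&0\\I&2I&I\\0&I&2I\end{pmatrix},\quad
K=\begin{pmatrix}I&M-I\\M^\top-I&\gamma I\end{pmatrix},\quad
N=\begin{pmatrix}I\\0\end{pmatrix}.
\]
Both terms in \eqref{pi} are needed.
For $M=(I_2+2J)\oplus(-I_2+J)$ the second term is $2$, and the value $\pi(M)=1$ is attained only for $\frac12\le|t|\le1$.
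For $M=\left(\begin{smallmatrix}J&I_2\\I_2&0\end{smallmatrix}\right)$ we have $n_+(H_M(t))=2$ for all $t$, while the second term is $1$.
\end{rem}

The same pencil shows how much of an unweighted ridge estimator remains admissible under $\Omega$.
We use the following theorem of \cite{Rao76}.
In a regular model, $Ly$ is admissible for $C^\top\beta$ among homogeneous linear estimators, under squared error loss, if and only if $\Ra(\Omega L^\top)\subset\Ra(X)$ and the matrix
\begin{equation}\label{rao}
LX(X^\top\Omega^{-1}X)^{-1}C-L\Omega L^\top
\end{equation}
is symmetric and positive semidefinite.

\begin{cor}\label{adm}
Let the model be regular and $K\in\Sn(k)$.
The largest rank of a matrix $C$ such that $C^\top\hat\beta(I,K)$ is linearly admissible for $C^\top\beta$ is
\[
k-\rk(X^\top\Omega Z)-\max_{t\in\R}n_-\bigl(H_{M(K)}(t)\bigr).
\]
\end{cor}

\begin{proof}
Write $M=M(K)$ and $W=(X^\top X+K)^{-1}C$, so that $L=W^\top X^\top$.
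The range condition says that $W=NT$ for some $T$, and then $\rk(T)=\rk(C)$.
In that case $\Omega XW=XW_1$ with $W_1=\Gamma X^\top XNT$.
Hence $LX(X^\top\Omega^{-1}X)^{-1}=W_1^\top$ and $L\Omega L^\top=W_1^\top X^\top XW$, and \eqref{rao} equals $W_1^\top KW=(T^\top MT)^\top$.

We must therefore find the largest dimension $q$ of a subspace on which $M$ is symmetric and positive semidefinite.
Such a subspace forces $\lambda_q(H_M(t))\ge0$ for all $t$.
Conversely, if this inequality holds for all $t$, then $M+\epsilon I$ satisfies (d) of Proposition \ref{key} for each $\epsilon>0$.
So $T_\epsilon^\top(M+\epsilon I)T_\epsilon\in\Sp(q)$ for some $T_\epsilon$, whose columns may be taken orthonormal.
A limit point of $T_\epsilon$ as $\epsilon\downarrow0$ spans the required subspace.
\end{proof}

\section{Classification of dispersion matrices by the least favourable penalty}\label{sec4}

\cite{Kur} classified dispersion matrices by $\rk(X^\top\Omega Z)$.
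By \eqref{rank}, this is the value of $\min_{K_2}\rho(\Omega,K_1,K_2)$ for the most favourable $K_1$.
In this section we compute the value for the least favourable $K_1$.
Put
\[
e=\max_{\lambda>0}\dim\bigl(\Ra(X)\cap\Nu(\Omega-\lambda I)\bigr),\qquad
w(\Omega)=\min_{\lambda>0}\rk\bigl((\Omega-\lambda I)X\bigr)=\rk(X)-e .
\]

\begin{thm}\label{worst}
For every $n\times k$ matrix $X$ and every $\Omega\in\Sp(n)$,
\[
\max_{K_1\in\mathcal{K}}\min_{K_2\in\mathcal{K}}\rho(\Omega,K_1,K_2)
=\max_{K_2\in\mathcal{K}}\min_{K_1\in\mathcal{K}}\rho(\Omega,K_1,K_2)=w(\Omega).
\]
A single positive definite matrix attains both maxima.
\end{thm}

\begin{proof}
Let $\lambda$ attain the minimum defining $w(\Omega)$.
Given either penalty, choose the other so that $K_2=\lambda K_1$.
Then $(u,\lambda u)$ solves \eqref{sys} whenever $(\Omega-\lambda I)Xu=0$, and hence $\rho\le w(\Omega)$.

For the reverse inequality, apply Theorem \ref{main} with the fixed penalty equal to some $K\in\Sp(k)$.
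If $x\in\mathcal{N}_1$, then $Gx=0$, so one of $Ux$ and $Vx$ is zero.
Since $\Omega$ is nonsingular, the other one, which is $Fx$, lies in $\Nu(X)$, and it is zero by \eqref{trans}.
Thus $\mathcal{N}_1=\{0\}$, and $\alpha\le\pi(U^\top KV)$ whichever penalty is free.
Taking $t=0$ in \eqref{pi}, we see that it suffices to find $K\in\Sp(k)$ for which the quadratic form
\begin{equation}\label{form}
u^\top Kv\quad\text{on}\quad\{(u,v):\Omega Xu=Xv\}
\end{equation}
has positive index at most $k-\rk(X)+e$.

This task is unchanged when $X$ is replaced by $XB$ and $K$ by $B^\top KB$ with $B$ nonsingular.
So we may assume that $X=(X_0,X_1,0)$, where $(X_0,X_1)$ has orthonormal columns, $\Omega X_0=X_0\Lambda$ with $\Lambda$ diagonal, and $\Ra(X_0)$ is the span of all eigenvectors of $\Omega$ lying in $\Ra(X)$.
Then $X_0^\top\Omega X_1=0$, and $\Ra(X_1)$ contains no eigenvector of $\Omega$.
The constraint in \eqref{form} splits into
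\[
v_0=\Lambda u_0,\qquad\Omega X_1u_1=X_1v_1,\qquad u_2,v_2\ \text{arbitrary}.
\]
We take $K$ block diagonal and treat the three parts in turn, omitting any that is empty.

No diagonal entry of $\Lambda$ occurs more than $e$ times, so the entries can be divided into $e$ groups with no repetition inside a group.
For a group $\mu_1,\dots,\mu_d$, use the Cauchy matrix $(1/(\mu_i+\mu_j))$.
It is positive definite, being the Gram matrix of the functions $\exp(-\mu_is)$ in $L^2(0,\infty)$.
The corresponding part of \eqref{form} is
\[
\sum_{i,j}\frac{\mu_j}{\mu_i+\mu_j}x_ix_j=\frac12\Bigl(\sum_ix_i\Bigr)^2 .
\]
The first part thus has positive index $e$.
For the third part, use the identity matrix; the form $u_2^\top v_2$ has positive index $k-\rk(X)$.

It remains to make the second part negative definite.
Put $\Gamma_1=X_1^\top\Omega X_1$.
The solutions of $\Omega X_1u_1=X_1v_1$ are $u_1=N_1x$ and $v_1=\Gamma_1N_1x$, where the columns of $N_1$ form a basis of $\Nu(\Omega X_1-X_1\Gamma_1)$.
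If this space is zero, any positive definite block will do.
Otherwise, suppose that the convex cone
\[
\{N_1^\top(P\Gamma_1+\Gamma_1P)N_1:\ P\ \text{positive definite}\}
\]
does not meet the open cone of negative definite matrices.
Separating the two cones gives a positive semidefinite $Y\ne0$ such that $W=N_1YN_1^\top\ne0$ satisfies
\[
\tr\{P(\Gamma_1W+W\Gamma_1)\}\ge0\quad\text{for all positive definite}\ P.
\]
Hence $\Gamma_1W+W\Gamma_1$ is positive semidefinite.
Its quadratic form vanishes at each $z\in\Nu(W)$, so $0=(\Gamma_1W+W\Gamma_1)z=W\Gamma_1z$.
Thus $\Nu(W)$ is invariant under the symmetric matrix $\Gamma_1$, and so is $\Ra(W)$.
It follows that $\Ra(W)\subset\Ra(N_1)$ contains an eigenvector $u$ of $\Gamma_1$, with eigenvalue $\mu$, say.
Then $\Omega X_1u=X_1\Gamma_1u=\mu X_1u$, which contradicts the choice of $X_1$.
Some positive definite block therefore makes the second part negative definite, as required.
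\end{proof}

\begin{rem}
The Cauchy matrix and the invariance argument for $\Nu(W)$ are familiar from the inertia theory of the Lyapunov equation; see \cite{CS} for that theory.
Here they show that, against the least favourable $K_1$, no choice of $K_2$ reproduces more linear functions than the best scalar multiple of $K_1$.
\end{rem}

\begin{rem}
In a regular model, \eqref{rank} shows that a rank-one change in $K_1$ alters $\min_{K_2}\rho$ by at most one.
Every element of $\Sn(k)$ is reached from $0$ by adding semidefinite matrices of rank one.
Hence, as $K_1$ varies, $\min_{K_2}\rho$ takes exactly the integer values from $\rk(X^\top\Omega Z)$ to $w(\Omega)$.
The pair
\[
\bigl(\rk(X^\top\Omega Z),\ w(\Omega)\bigr)
\]
thus refines the classification of \cite{Kur}.
Unlike the two-step criterion of \cite{TK}, it does not depend on a choice of penalties.
\end{rem}

\begin{rem}
Every estimator $\hat\beta(\Omega,K_1)$ is an unweighted general ridge estimator exactly when $w(\Omega)=0$, that is, when $\Omega X=\lambda X$ for some $\lambda$.
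Rao's structure \eqref{RCS} is far from sufficient.
If it holds in a regular model and $\Gamma X^\top X$ has distinct eigenvalues, then $\rk(X^\top\Omega Z)=0$ but $w(\Omega)=k-1$.
\end{rem}

\begin{rem}
Let $n\ge k+2$, and let $\Ra(X)$ consist of the vectors $(p(1),\dots,p(n))^\top$ with $p$ a polynomial of degree less than $k$.
Let the errors follow a stationary first-order autoregression with coefficient $\phi$, where $0<|\phi|<1$.
Then $\Omega^{-1}$ is tridiagonal, with diagonal $(1,1+\phi^2,\dots,1+\phi^2,1)$ and off-diagonal entries $-\phi$.
Except in the first and last coordinates, it maps $p$ to the polynomial
\[
(1-\phi)^2p(s)-\phi\{p(s+1)-2p(s)+p(s-1)\}.
\]
Hence $\Omega^{-1}Xv\in\Ra(X)$ on a subspace of codimension at most two, and $\alpha(\Omega,0,0)\ge k-2$.

Suppose that $p\ne0$ gives an eigenvector of $\Omega^{-1}$ with eigenvalue $\mu$.
The polynomial displayed above then equals $\mu p$ at $n-2\ge k$ points, and so identically.
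The leading coefficients give $\mu=(1-\phi)^2$, whence $p$ has a constant slope $d$.
The first and last coordinates give $d=(1-\phi)p(1)$ and $-d=(1-\phi)p(n)$.
Subtracting, we get $\{2+(1-\phi)(n-1)\}d=0$, so $d=0$ and $p=0$, a contradiction.

Therefore $e=0$ and $w(\Omega)=k$.
For the matrix $K$ constructed in Theorem \ref{worst}, no nonzero linear function of $\hat\beta(\Omega,K)$ agrees with the same function of any $\hat\beta(I,K_2)$.
Moreover, the form \eqref{form} is negative definite, so Corollary \ref{adm} shows that $c^\top\hat\beta(I,K)$ is linearly inadmissible for every $c\ne0$.
\end{rem}

\end{document}
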